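# A Singer Theorem for Unimodal Maps with Bounded Additive or Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $x_{n+1}=A_{n+1}F(x_n)+B_{n+1}$ on a compact interval, where $F$ is unimodal with a negative Schwarzian derivative. The pairs $(A_n,B_n)$ are independent and identically distributed, with compact support in $(0,\infty)\times\mathbb R$. Each of the possible maps is assumed to have at most one equilibrium besides the left endpoint, and to move points in its direction. The noise need not be small or symmetric, or have a density. We prove that local stability implies global stability. At most one ergodic stationary measure has a negative Lyapunov exponent, and if such a measure exists, the solution with Lebesgue almost every initial value almost surely approaches its finite random attractor at an exponential rate. For purely additive noise with infinite support this holds for every initial value. The same is true for multiplicative noise with infinite support when $F(0)=0$, except for solutions that hit zero. The results apply to random logistic and Ricker maps and to prediction-based control with additive noise. If $F$ is drawn at random from $m$ unimodal maps, there are at most $m$ such measures, and two can occur for $m=2$.

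## 1. Introduction

We study the stochastic difference equation
$$
x_{n+1}=A_{n+1}F(x_n)+B_{n+1},\qquad x_0\in I=[a,b],\tag{1}
$$
where the pairs $(A_n,B_n)$ are bounded, independent and identically distributed (i.i.d.), and $F$ is a unimodal map with a negative Schwarzian derivative
$$
SF=\frac{F'''}{F'}-\frac32\Big(\frac{F''}{F'}\Big)^2 .
$$
The logistic and Ricker models with a random growth rate have this form. So does Prediction-Based Control (PBC) [19] with environmental noise,
$$
x_{n+1}=G_\alpha(x_n)+\ell\xi_{n+1},\qquad G_\alpha(x):=(1-\alpha)f(x)+\alpha x,\tag{2}
$$
whenever the controlled map $G_\alpha$ is of the type described.

Without noise, stability of such models is a local question. Singer [17] showed that a stable cycle attracts the critical point or an endpoint of the interval. Apart from boundary effects, there is therefore at most one stable cycle. By Guckenheimer [8] and Misiurewicz [15], it attracts almost every point. Liz and Franco [13] proved that local stability of the equilibrium implies global stability for PBC.

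Braverman and Rodkina [5] carried this principle over to PBC with a random coefficient $\alpha$. In their setting all the maps share one equilibrium, and some admissible value of the control stabilizes it globally. A long run of controls near that value then brings any solution into the region of local stability. Among the problems left open in [5] are non-symmetric noise and additive noise, for which the equilibrium is blurred. In the additive case both ingredients of the argument can be lost: there is no common equilibrium, and every single map may be unstable or chaotic.

This raises the question whether Singer's principle holds for noisy maps in general. The natural counterpart of a stable cycle is an ergodic stationary measure with a negative Lyapunov exponent. We call such a measure *locally stable*. By a theorem of Le Jan [12], see also [16], it has a finite random attractor which attracts almost every point *with respect to that measure*. If the measure lives on a finite set or a Cantor set, this says little about other initial values. Singer's count cannot be applied to compositions either, since they have arbitrarily many critical points.

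The global results known to us need additional hypotheses. Uniqueness of the stationary measure was obtained under Harris irreducibility in [1], for noise with an absolutely continuous component in [4], and for noise with a density and unimodal maps with a negative Schwarzian derivative in [20]. Steinsaltz [18] deduced convergence of random logistic maps to a random point from a negative exponent, under further regularity conditions. Barrientos and Malicet [3] assume that *all* stationary measures have negative exponents, and [6] uses an averaged form of injectivity. For monotone maps, a negative Schwarzian derivative was used to count invariant graphs in [10]. With discrete noise, uniqueness of the stationary measure is false: Athreya and Dai [2] found two logistic maps whose random iteration has two stationary measures on $(0,1)$.

Our main result, Theorem 2, is that Singer's principle nevertheless holds for (1) with an arbitrary compactly supported noise law. Besides the conditions on $F$, we assume that each map has at most one equilibrium in $(a,b]$ and moves points in its direction. Then there is at most one locally stable measure, and if it exists, it attracts Lebesgue almost every initial value with probability one. All other ergodic stationary measures, except possibly the point mass at $a$, have positive exponents and are confined to a closed null set. Thus such noise cannot create a second stable regime. For additive or multiplicative noise with infinite support, Theorem 4 removes the exceptional set, apart from solutions that become extinct.

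The proof has three steps.

1. We show that the support of a locally stable measure comes strictly closer to the critical point than any point which is never attracted to it. This gives uniqueness.
2. Every fold next to an unattracted solution therefore captures a definite amount of stationary mass. By Doob's inequality, at a positive proportion of times none of this mass, whenever it was captured, is squeezed onto the solution. This provides the room for distortion estimates, and no theorem on wandering intervals is needed.
3. When the noise takes infinitely many values, we superpose slightly shifted copies of the exceptional set to show that it is trivial. A similar superposition was used for self-similar sets in [7].

Section 2 contains the assumptions and auxiliary statements. In Section 3 we count locally stable measures, allowing $F$ to be chosen at random from $m$ maps. Section 4 deals with global stability and with PBC. Examples are given in Section 5, and open questions in Section 6. The proofs are in the Appendix.

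## 2. Assumptions and Auxiliary Statements

### 2.1. Assumptions on the noise and on the maps

To include a randomly switched control, we consider a slightly more general equation
$$
x_{n+1}=g_{n+1}(x_n),\qquad g_n:=A_nF_{j_n}+B_n,\qquad x_0\in I=[a,b].\tag{3}
$$
Equation (1) is the case $m=1$ of the following setting.

**Assumption 1.** The triples $(A_n,B_n,j_n)$, $n\in\mathbb Z$, are i.i.d., and their law has compact support in $(0,\infty)\times\mathbb R\times\{1,\dots,m\}$.

Let $\pi$ be the law of $g_1$ in $C^1(I)$, and let $\Sigma$ be its support, which is compact. We write $\Phi_{k,n}:=g_n\circ\dots\circ g_{k+1}$ for $k<n$, and $\Phi_{n,n}:=\mathrm{id}$. The abbreviation "a.s." means "almost surely", and $|J|$ is the length of an interval $J$.

**Assumption 2.**

(a) Each $F_j\in C^1(I)$ has a point $c_j\in(a,b)$ such that $F_j'>0$ on $[a,c_j)$ and $F_j'<0$ on $(c_j,b]$. On $I\setminus\{c_j\}$ the map $F_j$ is $C^3$ and $SF_j<0$.

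(b) Each $g\in\Sigma$ maps $I$ into itself, and there is $K(g)\in I$ such that $g(x)>x$ on $(a,K(g))$ and $g(x)<x$ on $(K(g),b]$.

Part (b) is the usual condition on a population model without an Allee effect. It is automatic for strictly concave self-maps of $I$. We denote the critical point of $g\in\Sigma$ by $c(g)$. Assumptions 1 and 2 are in force throughout, except in Remark 1.

### 2.2. Properties of maps with a negative Schwarzian derivative

For an interval $J=(p,q)$ and a monotone map $h$, put
$$
\varrho_J(x):=\frac1{x-p}+\frac1{q-x},\qquad R_h(x,x'):=\frac{|h'(x)h'(x')|\,(x-x')^2}{(h(x)-h(x'))^2}.
$$
The quantity $R_h$ is multiplicative under composition, and compositions of maps with $S\le0$ again have $S\le 0$. The next lemma is classical, see [14, Chapter IV].

**Lemma 1.** *Let $h:J\to T$ be a $C^3$ diffeomorphism between open subintervals of $I$ with $Sh\le0$. Define $\psi$ on $T$ by $\psi(h(x))=|h'(x)|^{1/2}$.*

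*(i) The function $\psi$ is concave. Hence $|h'|$ attains its minimum over a closed subinterval at an endpoint. Moreover, if $t\in T$ lies between $t'\in T$ and an endpoint $e$ of $T$, then $\psi(t)\ge |t-e|\,\psi(t')/|I|$.*

*(ii) $|h'(x)|\,\varrho_T(h(x))\ge\varrho_J(x)$ for $x\in J$.*

*(iii) $R_h\le1$. For each $\eta>0$ there is $\theta(\eta)<1$ such that $R_g(x,x')\le\theta(\eta)$ whenever $g\in\Sigma$, the points $x,x'$ lie on the same side of $c(g)$, and $|x-x'|\ge\eta$.*

### 2.3. Locally stable measures and their basins

A probability measure $\mu$ on $I$ is *stationary* if $\mu=\int g_*\mu\,d\pi(g)$. It is *ergodic* if it is an extreme point of the set of stationary measures. In that case, for $x_0$ distributed as $\mu$ independently of the noise, the sequence $(g_{n+1},x_n)$ is stationary and ergodic [11, Theorem I.2.1]. We call $\mu$ *locally stable* if it is ergodic and
$$
\lambda(\mu):=\iint\ln|g'(x)|\,d\pi(g)\,d\mu(x)<0 .
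$$
The value $-\infty$ is allowed. The *basin* of $\mu$ at time $k$ is the random set
$$
W_k:=\Big\{x\in I:\ \frac1N\sum_{n=k}^{k+N-1}\delta_{(g_{n+1},\,\Phi_{k,n}(x))}\to\pi\times\mu\ \text{ weakly as }N\to\infty\Big\}.
$$
It depends only on $g_{k+1},g_{k+2},\dots$, and $W_k=g_{k+1}^{-1}(W_{k+1})$. A solution is *attracted to $\mu$* if $x_0\in W_0$. We also put
$$
M:=\operatorname{supp}\mu,\qquad Z:=\{x\in I:\ \mathbb P(x\in W_0)=0\}.
$$

**Lemma 2.** *Let $\mu$ be locally stable.*

*(i) A.s. $\mu(W_k)=1$. There is a measurable radius $r_k(x)>0$, $x\in W_k$, given by the same function of $x,g_{k+1},g_{k+2},\dots$ for all $k$, with the following property. The interval $\{y\in I:|y-x|\le r_k(x)\}$ lies in $W_k$, and the lengths of its images under $\Phi_{k,n}$ tend to zero. In particular, $W_k$ is open in $I$.*

*(ii) The set $Z$ is closed, $\mu(Z)=0$, and $g(Z)\subset Z$ for all $g\in\Sigma$. It contains the support of every other ergodic stationary measure.*

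*(iii) For each $x_0\in I$, a.s. either $x_0\in W_0$ or all limit points of $(x_n)$ lie in $Z$.*

The next lemma shows that attraction is much stronger than convergence of time averages. It is a version of Le Jan's theorem [12, 16].

**Lemma 3.** *Let $\mu$ be locally stable. There are $d\in\mathbb N$ and a stationary sequence of $d$-point sets $\mathcal A_n$, determined by $(g_k)_{k\le n}$, such that $g_{n+1}(\mathcal A_n)=\mathcal A_{n+1}$ and the uniform distribution on $\mathcal A_n$ has mean $\mu$. A.s., for every $x_0\in W_0$ there is $y\in\mathcal A_0$ with*
$$
\limsup_{n\to\infty}\frac1n\ln|x_n-\Phi_{0,n}(y)|\le\lambda(\mu).\tag{4}
$$

For $d=1$, the sequence $\mathcal A_n$ is a blurred equilibrium. A stable cycle of period $d$ perturbed by a small noise gives an example with $d$ points.

## 3. The number of locally stable measures

The following statement replaces Singer's observation that a stable cycle attracts the critical point.

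**Proposition 1.** *Let $\mu$ be locally stable and $Z\ne\emptyset$. Then $\max F_j(M)>\max F_j(Z)$ for at least one $j$.*

For a given $j$, this inequality can hold for only one measure, which leads to the count.

**Theorem 1.** *Under Assumptions 1 and 2, equation (3) has at most $m$ locally stable measures.*

Example 3 shows that the bound is attained for $m=2$. So it matters that the noise in (1) acts on the values of $F$.

**Remark 1.** There is also a multimodal version. Let the maps $F_j\in C^1(I)$ have finitely many critical points, all of them interior turning points, and let them be $C^3$ with $SF_j<0$ elsewhere. Replace Assumption 2(b) by the sole requirement that $g(I)\subset I$. Then the number of locally stable measures is at most two plus the total number of critical points of $F_1,\dots,F_m$.

## 4. Local stability implies global stability

### 4.1. Almost every initial value

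The main result of the paper is the following.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $m=1$, and let equation (1) have a locally stable measure $\mu$. Then:*

*(i) $\mu$ is the only locally stable measure, and the critical point of $F$ is attracted to it with positive probability.*

*(ii) A.s. the basin $W_0$ is an open set of full Lebesgue measure in $I$. Hence for Lebesgue almost every $x_0$, a.s., the time averages of the solution converge to $\mu$ and (4) holds.*

*(iii) The closed set $Z$ has Lebesgue measure zero. Every ergodic stationary measure other than $\mu$ and $\delta_a$ is supported in $Z$ and has a positive Lyapunov exponent.*

**Remark 2.** The words "almost every" cannot be dropped in general: without noise, a stable two-cycle coexists with an unstable equilibrium. Independence cannot simply be dropped either. If $B_n$ alternates between two distinct values close to $1$ in $x_{n+1}=B_{n+1}-x_n^2$, the cycle $\{0,1\}$ splits into two attracting periodic solutions with different orbits.

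We prove Theorem 2 together with its analogue for several maps.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let (3) have exactly $m$ locally stable measures. Then a.s. the union of their basins has full Lebesgue measure. Every other ergodic stationary measure, except possibly $\delta_a$, has a positive Lyapunov exponent.*

For the rest of this subsection, $\mu$ denotes the average of the $m$ measures and $M$ its support. Likewise, $W_k$ is the union of their basins and $Z$ is the intersection of their sets $Z$. Lemma 2 remains valid for these objects, with "other" referring to all $m$ measures. If $Z=\emptyset$, Theorem 3 follows at once from Lemma 2, so let $Z\neq\emptyset$.

The proof of Theorem 1 shows that the $m$ measures use $m$ different indices $j$ in Proposition 1. Hence we can fix numbers $h_j$ with
$$
\max F_j(Z)<h_j<\max F_j(M),\qquad j=1,\dots,m.\tag{5}
$$
Put
$$
V:=\{x\in I:\ F_j(x)<h_j\text{ for all }j\},\qquad \kappa_0:=\min_j\mu\{F_j\ge h_j\}>0 .
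$$
The set $V$ is a neighbourhood of $Z$ which contains no $c_j$. Let $W_n^\rho:=\{x\in W_n:r_n(x)\ge\rho\}$.

**Lemma 4.** *For each $l\in\mathbb N$ there is a nonrandom $\rho_l>0$ such that a.s. the set $\mathcal R_l$ of those $n\in\mathbb N$ for which*
$$
\mu\{y:\ \Phi_{i,n}(y)\notin W_n^{\rho_l}\}<\kappa_0/l\quad\text{for all } i\le n\tag{6}
$$
*has density at least $1/2$.*

Suppose that the solution $y_n=\Phi_{k,n}(y)$, $n\ge k$, stays in $V$. Let $H_{k,n}(y)$ be the maximal interval of monotonicity of $\Phi_{k,n}$ containing $y$, and let $T_{k,n}(y):=\Phi_{k,n}(H_{k,n}(y))$. Denote by $E_{k,l}$ the set of all $y\notin W_k$ such that:

- $y_n\in V$ for all $n\ge k$;
- for every $n\in\mathcal R_l$ with $n>k$, the interval $T_{k,n}(y)$ contains points of $W_n^{\rho_l}$ on both sides of $y_n$.

**Lemma 5.** *A.s. the following holds for all solutions simultaneously. If $x_0\notin W_0$, $x_n\in V$ for all large $n$, and $x_n\ne a$ for infinitely many $n$, then $x_k\in E_{k,l}$ for some $k,l\in\mathbb N$.*

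**Lemma 6.** *A.s., for all $k,l\in\mathbb N$:*

*(i) $\displaystyle\liminf_{n\to\infty,\ n\in\mathcal R_l}\frac1n\ln|\Phi_{k,n}'(y)|>0$ for every $y\in E_{k,l}$;*

*(ii) $E_{k,l}$ has Lebesgue measure zero.*

### 4.2. Every initial value

If the support of the noise is infinite, even if it is only a convergent sequence, the exceptional set becomes trivial.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $m=1$, let $\Sigma$ be infinite, and let $\mu$ be locally stable.*

*(A) Suppose that $A_n\equiv1$. Then $\mu$ is the only stationary measure, and for every $x_0\in I$ the solution is a.s. attracted to $\mu$.*

*(M) Suppose that $B_n\equiv0$, $I=[0,b]$ and $F(0)=0$. Then $\mu$ and $\delta_0$ are the only ergodic stationary measures. For every $x_0\in I$, a.s. the solution is attracted to $\mu$ or equals zero for all large $n$.*

In case (M), a solution with $x_0\in(0,b)$ can reach zero only if $F(b)=0$ and the maximum of some $g\in\Sigma$ equals $b$. For the logistic map this requires the growth rate $4$.

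### 4.3. Prediction-based control with additive noise

**Corollary 1.** *Let (2) satisfy Assumptions 1 and 2 with $m=1$, $F=G_\alpha$ and $\ell>0$, and let it have a locally stable measure $\mu$. Then the solution is a.s. attracted to $\mu$ for almost every $x_0\in I$. If $\xi$ has infinite support, this holds for every $x_0\in I$.*

*Suppose that $\xi$ has infinite support and that, for some $v\in\operatorname{supp}\xi$, the map $G_\alpha+\ell v$ has a fixed point attracting all of $I$. Then there is a stationary solution $(K_n)$ such that, for every $x_0\in I$,*
$$
\limsup_{n\to\infty}\frac1n\ln|x_n-K_n|\le\lambda(\mu)<0\quad\text{a.s.}
$$

The condition on $v$ holds if $0\in\operatorname{supp}\xi$ and the control $\alpha$ globally stabilizes the equation without noise. The noise amplitude is limited only by Assumption 2 and by the sign of $\lambda(\mu)$.

## 5. Examples

**Example 1.** (a) Consider the logistic model $x_{n+1}=A_{n+1}x_n(1-x_n)$ on $[0,1]$ with $A_n\le4$, and the Ricker model $x_{n+1}=A_{n+1}x_ne^{-x_n}$ on $[0,b]$ with $b$ large. Both satisfy Assumption 2, since $SF<0$ and $F(x)/x$ is strictly decreasing. Theorem 2 therefore applies to every law of $A_n$ with compact support in $(0,4]$, respectively in $(0,\infty)$. In particular, of the two stationary measures found in [2], at least one is not locally stable.

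(b) For the logistic map $f(x)=rx(1-x)$ and $\alpha\in[0,1)$, the map $G_\alpha$ is a concave quadratic polynomial. Assumption 2 holds for (2) on any compact invariant interval with the critical point in its interior. Now let $\ell=0$, $r\le4$, and let the control take $m$ values in $[0,r/(r+1))$ at random. Then Theorems 1 and 3 apply on $[0,1]$.

(c) For the Ricker map $f(x)=xe^{r(1-x)}$, put $z=rx$ and $E=(1-\alpha)e^{r-z}$. Then
$$
G_\alpha'G_\alpha'''-\tfrac32(G_\alpha'')^2=r^2E\Big[\alpha(3-z)-E\big(1+\tfrac12(z-2)^2\big)\Big].
$$
If $0<\alpha<(1-\alpha)e^{r-2}$, then $E>\alpha e^{2-z}\ge\alpha(3-z)$, so $SG_\alpha<0$. In this range $G_\alpha$ has a local maximum $p_1>1/r$ and a local minimum $p_2>p_1$, and $G_\alpha'<1$ on $[p_1,\infty)$.

Let $|\xi_n|\le1$ and $\ell<G_\alpha(p_2)-p_1$. An interval $[a,b]$ with $a$ slightly above $p_1$ and $b$ large is then invariant, and Assumption 2 holds after the reflection $x\mapsto-x$. For $r=3.5$ and $\alpha=0.37$, values used in [5], we have $p_1\approx0.300$ and $G_\alpha(p_2)\approx0.715$, so any $\ell\le0.4$ is admissible.

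**Example 2.** In this example a finite computation establishes global stability. Consider
$$
x_{n+1}=\tfrac{17}{16}-x_n^2+\tfrac14\xi_{n+1},\qquad \mathbb P(\xi_n=1)=q,\quad\mathbb P(\xi_n=-1)=1-q,\quad 0<q<1,
$$
on $I=[-1,\frac{21}{16}]$. Neither of the two maps has a stable equilibrium. The set $\{\pm\frac14,\pm\frac34,\frac54\}$ is invariant under both; it appears in the arithmetic classification [9]. Under the stationary measure $\mu$ on this set, $|x|$ takes the values $\frac14,\frac34,\frac54$ with probabilities $\frac1{2+2q},\frac12,\frac q{2+2q}$. Thus
$$
\lambda(\mu)=\frac{\ln(3/4)+q\ln(15/4)}{2+2q},
$$
which is negative exactly when $q<\ln(4/3)/\ln(15/4)\approx0.2177$. In this range, almost every solution a.s. converges to the five-point set. This happens although the set contains the repelling equilibrium $\frac34$ of one of the maps.

**Example 3.** We construct two maps with two locally stable measures. Let $\tau=(\sqrt5-1)/2$, $\beta=\sqrt{1+\tau}$, $I=[-\tau,\beta]$ and $F_1(x)=1-x^2$. Define
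$$
F_2(x)=\phi_-\big((x-\tau)^2\big)\ \text{ for }x\le\tau,\qquad F_2(x)=\phi_+\big((x-\tau)^2\big)\ \text{ for }x\ge\tau .
$$
Here $\phi_-$ and $\phi_+$ are the Möbius maps which send the triples $(0,\tau^2,4\tau^2)$ and $(0,(1-\tau)^2,(\beta-\tau)^2)$, respectively, to $(\beta,1,\tau)$. Each is smooth and decreasing on the interval spanned by its triple. Hence $F_2$ is $C^1$ and unimodal, with $SF_2=-\frac32(x-\tau)^{-2}$. The maps act as follows.

| $x$ | $-\tau$ | $0$ | $\tau$ | $1$ | $\beta$ |
|---|---|---|---|---|---|
| $F_1(x)$ | $\tau$ | $1$ | $\tau$ | $0$ | $-\tau$ |
| $F_2(x)$ | $\tau$ | $1$ | $\beta$ | $1$ | $\tau$ |

Assumption 2 holds with $K(F_1)=\tau$ and $K(F_2)=1$. Choose each map with positive probability. The sets $\{0,1\}$ and $\{-\tau,\tau,\beta\}$ are invariant, and the Markov chain is irreducible on each. The first contains $c_1=0$ and the second contains $c_2=\tau$, so both stationary measures have exponent $-\infty$.

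## 6. Conclusions and Discussion

Under Assumptions 1 and 2, the results can be summarized as follows.

1. For equation (1), a negative Lyapunov exponent of one ergodic stationary measure implies that it attracts almost every initial value (Theorem 2). No irreducibility or density is required.
2. For additive noise with infinite support, every initial value is attracted. The same holds for multiplicative noise with infinite support, up to exact extinction (Theorem 4). This reduces global stability of the blurred equilibrium of (2) to the sign of one exponent (Corollary 1).
3. With $m$ unimodal maps there are at most $m$ locally stable measures, and if there are $m$, they attract almost every point (Theorems 1 and 3).

Local stability is a hypothesis in these results. It has to be checked in each model, but for one measure only. The following questions remain open.

- For a noise with finitely many values, but at least two, is $Z$ finite when $F$ is analytic?
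- What can be said about a stationary measure with zero exponent, the counterpart of a neutral cycle?
- Can two locally stable measures coexist for PBC with a random control? The maps in Example 3 are not of this form.
- To which unbounded or correlated noises does Theorem 2 extend?

## 7. Appendix

We repeatedly use the fact that a positive stationary sequence cannot tend to zero on an event of positive probability.

### 7.1. Proof of Lemma 1

We have $\psi=|(h^{-1})'|^{-1/2}$, so $\psi''=-\frac12\psi\,S(h^{-1})\le0$. Part (i) follows from concavity and positivity of $\psi$.

For $t<t'$, the length of $h^{-1}([t,t'])$ is $\int_t^{t'}\psi^{-2}$. If $\psi$ is affine, this integral equals $(t'-t)/(\psi(t)\psi(t'))$.

Let $T=(P,Q)$ and $t=h(x)$. Let $l_+$ and $l_-$ be the lengths of the preimages of $(t,Q)$ and $(P,t)$. Bounding $\psi$ from above by its tangent at $t$ gives
$$
\frac1{l_+}\le\frac{\psi(t)^2}{Q-t}+\psi(t)\psi'(t),\qquad \frac1{l_-}\le\frac{\psi(t)^2}{t-P}-\psi(t)\psi'(t).
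$$
The sum of these inequalities is (ii).

Bounding $\psi$ from below by a chord gives $R_h\le1$, strictly if $Sh<0$. Finally, $R_g=R_{F_j}$ for $g=AF_j+B$. This function is continuous on the compact set of pairs which lie in one closed monotonicity interval of $F_j$ at distance at least $\eta$. It vanishes if one of the points is $c_j$, and is less than one otherwise. This proves (iii). ∎

### 7.2. Proof of Lemma 2

(i) The ergodic theorem gives $\mu(W_k)=1$ a.s. The function
$$
L_\varepsilon(g,x):=\varepsilon+\max\{|g'(y)|:\ y\in I,\ |y-x|\le\varepsilon\}
$$
is positive and continuous on $\Sigma\times I$. The numbers $\lambda_\varepsilon:=\iint\ln L_\varepsilon\,d\pi\,d\mu$ decrease to $\lambda(\mu)$ as $\varepsilon\downarrow0$. Fix $\varepsilon$ with $\lambda_\varepsilon<0$. For $x\in W_k$, the products
$$
P_n:=\prod_{i=k}^{n-1}L_\varepsilon\big(g_{i+1},\Phi_{k,i}(x)\big),\qquad P_k=1,
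$$
satisfy $n^{-1}\ln P_n\to\lambda_\varepsilon$. Put $r_k(x):=\varepsilon/\sup_nP_n$. If $|y-x|\le r_k(x)$, then by induction
$$
|\Phi_{k,n}(y)-\Phi_{k,n}(x)|\le P_n|y-x|\le\varepsilon .
$$
So the distance tends to zero, and $y\in W_k$.

The same estimate can be started at a late time with a smaller $\varepsilon$. Hence any solution asymptotic to one in the basin approaches it at the rate stated in (4).

(ii) Let $u(x):=\mathbb P(x\in W_0)$. Since $W_0$ is open, $u$ is lower semicontinuous by Fatou's lemma, so $Z$ is closed. We have $u(x)=\int u(g(x))\,d\pi(g)$. Thus for $x\in Z$ we get $g(x)\in Z$ for $\pi$-almost all $g$, and then for all $g\in\Sigma$ by continuity. By the ergodic theorem, $u=1$ almost everywhere with respect to $\mu$, and $u=0$ almost everywhere with respect to any other ergodic stationary measure.

(iii) We have $u(x_n)=\mathbb P(x_0\in W_0\mid g_1,\dots,g_n)$. By Lévy's zero–one law, $u(x_n)\to0$ a.s. on $\{x_0\notin W_0\}$. By lower semicontinuity, $u$ vanishes at every limit point. ∎

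### 7.3. Proof of Lemma 3

By martingale convergence, the weak limits $\nu_n:=\lim_{k\to-\infty}(\Phi_{k,n})_*\mu$ exist a.s. They form a stationary sequence with $\mathbb E\nu_n=\mu$ and $(g_{n+1})_*\nu_n=\nu_{n+1}$. Since $\nu_0$ is independent of $W_0$, we have $\nu_0(W_0)=1$ a.s. By Lemma 2(i), there is a nonrandom interval $Q$, open in $I$, with
$$
\mu(Q)>0,\qquad p:=\mathbb P\big(|\Phi_{0,n}(Q)|\to0\big)>0 .
$$

*The attractor.* For some $w'>0$, with positive probability both $\nu_0(Q)\ge w'$ and $|\Phi_{0,n}(Q)|\to0$. On this event, $\nu_n$ gives mass at least $w'$ to intervals whose lengths tend to zero. By stationarity, $\nu_0$ has an atom with positive probability.

The largest mass of an atom of $\nu_n$ is nondecreasing in $n$. By ergodicity of the noise it is a.s. a constant $w>0$. Let $\mathcal A_n$ be the set of atoms of mass $w$. The map $g_{n+1}$ sends $\mathcal A_n$ injectively into $\mathcal A_{n+1}$. So the cardinality of $\mathcal A_n$ is a constant $d$, and this map is a bijection.

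Let $\nu_n'$ be the uniform distribution on $\mathcal A_n$. The measure $\mathbb E\nu_0'$ is stationary and is at most $\mu/(dw)$, so it equals $\mu$ by ergodicity. Therefore $\mathbb E(\nu_0'\mid g_{k+1},\dots,g_0)=(\Phi_{k,0})_*\mu$. Letting $k\to-\infty$ gives $\nu_0'=\nu_0$.

*Attraction.* Let $r_n^*:=\min_{y\in\mathcal A_n}r_n(y)>0$. By stationarity,
$$
\mathbb E\,\mu\{x:\operatorname{dist}(\Phi_{0,n}(x),\mathcal A_n)<r_n^*\}=\mathbb E\,\big((\Phi_{-n,0})_*\mu\big)\{x:\operatorname{dist}(x,\mathcal A_0)<r_0^*\}\to1 .
$$
So a.s. the solution from $\mu$-almost every point is asymptotic to a solution in the attractor. The same is true for every starting time.

Fix a rational $x_0\in I$. On $\{x_0\in W_0\}$, the solution visits $Q$ infinitely often. Consider the event that for some $k$ we have $x_k\in Q$ and $|\Phi_{k,n}(Q)|\to0$. At each visit its conditional probability is at least $p$. By Lévy's zero–one law, it occurs a.s. on $\{x_0\in W_0\}$. Since $\mu(Q)>0$, the solution is then asymptotic to one in the attractor.

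Every solution from $W_0$ is asymptotic to a solution from a rational point of $W_0$. The rate (4) was obtained in Section 7.2. ∎

### 7.4. Proofs of Proposition 1, Theorem 1 and Remark 1

**Proposition 1.** Assume the contrary, so that
$$
\max g(M)\le\max g(Z)\qquad\text{for all }g\in\Sigma.\tag{7}
$$
Put $z_-:=\min Z$ and $z_+:=\max Z$.

*Step 1: $M\subset[z_-,z_+]$.* By (7), $g(M)\subset[a,z_+]$ for all $g\in\Sigma$, so $M\subset[a,z_+]$. This completes the step if $z_-=a$, so suppose that $z_->a$.

By unimodality, $g(x)\ge\min\{g(z_-),g(z_+)\}\ge z_-$ on $[z_-,z_+]$. In particular $K(g)\ge z_-$, so $g(x)>x$ on $(a,z_-)$. The function $\chi(x):=\min\{x,z_-\}$ thus satisfies $\chi(g(x))\ge\chi(x)$ on $M$. By stationarity, equality holds $\pi\times\mu$-almost everywhere.

Hence $\mu((a,z_-))=0$, and $\mu(\{a\})>0$ is possible only if $a$ is a common fixed point. In that case $\mu=\delta_a$ by ergodicity. But then $g'(a)\ge1$ for all $g\in\Sigma$, which contradicts $\lambda(\mu)<0$.

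*Step 2: an expanded metric.* As $\mu(Z)=0$, the open set $U:=(z_-,z_+)\setminus Z$ has full $\mu$-measure. For $x\in U$ put $\varrho(x):=\varrho_{U(x)}(x)$, where $U(x)$ is the component of $U$ containing $x$.

Let $x\in M\cap U$ and $g\in\Sigma$ be such that $g(x)\in U$. Let $J$ be the component of $I\setminus g^{-1}(Z)$ containing $x$. Since $Z\subset g^{-1}(Z)$, we have $J\subset U(x)$, and both endpoints of $J$ are mapped into $Z$.

The interval $J$ does not contain $c(g)$. Otherwise $g(J)$ would contain $[g(x),g(c(g))]$, and by (7) this interval contains the point $\max g(Z)$ of $Z$. Therefore $g$ maps $J$ diffeomorphically onto $U(g(x))$. By Lemma 1(ii),
$$
|g'(x)|\,\varrho(g(x))\ge\varrho_J(x)\ge\varrho(x).
$$
Along the stationary solution this gives $|\Phi_{0,n}'(x_0)|\ge\varrho(x_0)/\varrho(x_n)$. The left-hand side tends to zero a.s., while $1/\varrho(x_n)$ is positive and stationary. This is a contradiction. ∎

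**Theorem 1.** Let $\mu_1,\dots,\mu_N$, $N\ge2$, be distinct locally stable measures, with the corresponding sets $M_i$ and $Z_i$. By Lemma 2(ii), $M_{i'}\subset Z_i$ for $i'\ne i$. Proposition 1 gives an index $j(i)$ with
$$
\max F_{j(i)}(M_i)>\max F_{j(i)}(Z_i)\ge\max F_{j(i)}(M_{i'})\qquad\text{for all }i'\ne i .
$$
So $i\mapsto j(i)$ is injective, and $N\le m$. If $N=m$, every index is used, which gives (5). For $m=1$, (5) is Proposition 1 itself. ∎

**Remark 1.** Lemma 2 does not use unimodality or Assumption 2(b), apart from $g(I)\subset I$. For a turning point $c$ of $F_j$, let $N_{j,c}$ be the union of the two closed monotonicity intervals adjacent to $c$. For closed $X$ put
$$
\Delta_{j,c}(X):=\inf\{|F_j(x)-F_j(c)|:x\in X\cap N_{j,c}\}.
$$
Suppose that $M\subset[z_-,z_+]$ and $\Delta_{j,c}(Z)\le\Delta_{j,c}(M)$ for all $(j,c)$. If the interval $J$ of Step 2 contained a turning point of $g=AF_j+B$, it would contain one with $x\in N_{j,c}$. Then $g(J)$ would meet $g(Z)\subset Z$, which is impossible. So Step 2 again gives a contradiction.

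Consequently, a locally stable measure with $Z\neq\emptyset$ satisfies $\min M<\min Z$, or $\max M>\max Z$, or $\Delta_{j,c}(M)<\Delta_{j,c}(Z)$ for some $(j,c)$. Each of these inequalities holds for at most one measure. ∎

### 7.5. Proof of Lemma 4

Put $X_i:=\mu\big(\Phi_{-i,0}^{-1}(I\setminus W_0^\rho)\big)$ for $i\ge0$. The set in this formula depends only on the maps $g_n$ with $n>-i$, and $\Phi_{-i-1,0}=\Phi_{-i,0}\circ g_{-i}$. Since $\mu$ is stationary, $(X_i)$ is a nonnegative martingale with respect to the $\sigma$-algebras $\sigma(g_n:n>-i)$. By Doob's inequality,
$$
\mathbb P\big(X_i\ge\kappa_0/l\text{ for some }i\big)\le\frac l{\kappa_0}\,\mathbb E\,\mu(I\setminus W_0^\rho).
$$
By Lemma 2(i), the right-hand side tends to zero as $\rho\to0$. Choose $\rho_l$ so that it is at most $1/2$. The events (6) are shifts of one event of probability at least $1/2$, and the ergodic theorem completes the proof. ∎

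### 7.6. Proof of Lemma 5

We work on the almost sure event on which $\mu(W_0)=1$ and every $g\in\Sigma$ is a limit point of $(g_n)_{n\ge1}$. Let $x_n\in V$ for $n\ge k_0\ge1$, and write $T_{k,n}:=T_{k,n}(x_k)$ for $k_0\le k\le n$. Let $\sigma_n$ be the sign of $\Phi_{k_0,n}'(x_{k_0})$, and split $T_{k,n}$ into the two halves
$$
T_{k,n}^\pm:=\{t\in T_{k,n}:\ \pm\sigma_n(t-x_n)\ge0\}.
$$
Let $L_n$ be the closed monotonicity interval of $g_{n+1}$ containing $x_n$. Then
$$
T_{k,k}=I,\qquad T_{k,n+1}^\pm=g_{n+1}(T_{k,n}^\pm\cap L_n),\qquad T_{k,n}^\pm\subset T_{k',n}^\pm\ \text{ for }k\le k'\le n.\tag{8}
$$

Call a set *$\kappa$-heavy at time $n$* if it contains $\Phi_{i,n}(E)$ for some $i\le n$ and some Borel set $E$ with $\mu(E)\ge\kappa$. By (6), a set which is $(\kappa_0/l)$-heavy at a time $n\in\mathcal R_l$ meets $W_n^{\rho_l}$. In view of the last relation in (8), it is enough to prove the following claim.

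*For each sign there are $k\ge k_0$ and $\kappa\in(0,\kappa_0]$ such that $T_{k,n}^\pm$ is $\kappa$-heavy at all times $n>k$.*

Consider the sign $+$; the other is treated in the same way. Let $g_{n+1}=AF_j+B$.

- If $c_j\in T_{k,n}^+$, then $T_{k,n+1}^+=[x_{n+1},g_{n+1}(c_j)]$. Since $F_j(x_n)<h_j$, this interval contains $g_{n+1}(\{F_j\ge h_j\})$, so it is $\kappa_0$-heavy.
- If $c_j\notin T_{k,n}^+$, then $T_{k,n+1}^+=g_{n+1}(T_{k,n}^+)$, and heaviness is inherited.

So the claim holds if, for some $k\ge k_0$, the interval $T_{k,k}^+$ contains $c(g_{k+1})$ or has positive $\mu$-measure.

Suppose that this never happens. Then $T_{n,n}^+$ always extends from $x_n$ away from $c(g_{n+1})$, so it is mapped to the left of $x_{n+1}$. Hence $T_{n,n}^+=[a,x_n]$ and $\mu([a,x_n])=0$ for all $n>k_0$. In other words, $x_n\le p_0:=\min M$ for these $n$.

One of these points $x_n$ differs from $a$, so $p_0>a$. Since $g(M)\subset M$, we have $K(g)\ge p_0$ for all $g\in\Sigma$. From that time on the solution is nondecreasing, and it converges to some $p\in(a,p_0]$. As every $g\in\Sigma$ is a limit point of $(g_n)$, we get $g(p)=p$. Thus $p=K(g)=p_0$ for all $g\in\Sigma$.

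Now $g(y)<y$ for all $y\in M\setminus\{p\}$ and all $g\in\Sigma$, and stationarity gives $\mu=\delta_p$. Then $p\in W_0$, and $x_n\to p$ implies $x_0\in W_0$. This contradicts the hypothesis. ∎

### 7.7. Proof of Lemma 6

Let $y\in E_{k,l}$, and put $\rho:=\rho_l$ and $C:=(2|I|/\rho)^2$. Let $n\in\mathcal R_l$, $n>k$. The interval $T:=T_{k,n}(y)$ contains points $t_-<y_n<t_+$ of $W_n^\rho$. Since $y_n\notin W_n$, we have $|t_\pm-y_n|>\rho$.

(i) Put $D_i:=|\Phi_{k,i}'(y)|>0$ and $J_n:=[y_n-\rho/2,y_n+\rho/2]$. For $k\le i\le n$, let $J_i\ni y_i$ be the interval which $\Phi_{i,n}$ maps monotonically onto $J_n$. The map $\Phi_{i,n}$ sends $\Phi_{k,i}(H_{k,n}(y))$ monotonically onto $T$. By Lemma 1(i), any two values of $|\Phi_{i,n}'|$ on $J_i$ differ by a factor of at most $C$. Therefore
$$
|J_i|\ge\frac{\rho D_i}{CD_n},\qquad C^{-2}\le R_{\Phi_{k,n}}(J_k)=\prod_{i=k}^{n-1}R_{g_{i+1}}(J_i),
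$$
where $R$ is evaluated at the endpoints of the interval.

By Lemma 1(iii), every factor is at most one, and each $i$ with $D_i\ge D_n/2$ contributes a factor at most $\theta(\rho/(2C))<1$. So there is $N$, independent of $n$, such that
$$
\#\{i:\ k\le i<n,\ D_i\ge D_n/2\}\le N.
$$

Let $n_1<n_2<\dots$ be the elements of $\mathcal R_l$ exceeding $k$. For $s>N+1$, one of the $N+1$ preceding terms satisfies $D_{n_{s'}}<D_{n_s}/2$. By induction, $D_{n_s}\ge c\,2^{s/(N+1)}$ for some $c>0$. By Lemma 4, $n_s\le3s$ for large $s$, and (i) follows.

(ii) The intervals $H_{k,n}(y)$ decrease to a closed interval $H(y)\ni y$.

Suppose first that $H(y)=\{y\}$. Let $\phi:T\to H_{k,n}(y)$ be the inverse branch of $\Phi_{k,n}$, and let $Q:=[t_+-\rho,t_+]\subset W_n$. Take $t\in[y_n,t_+-\rho]$ and $t'$ in the interior of $Q$. The point $t$ lies between $t'$ and the left endpoint of $T$, at distance at least $\rho$ from that endpoint. By Lemma 1(i), $|\phi'(t)|\le C|\phi'(t')|$. Consequently,
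$$
|\phi([y_n,t_+])|\le(1+C|I|/\rho)\,|\phi(Q)| .
$$
Here $\phi(Q)\subset W_k$. The interval $\phi([y_n,t_+])$ has $y$ as an endpoint and shrinks to $y$ as $n\to\infty$ in $\mathcal R_l$. So $y$ is not a density point of the closed set $I\setminus W_k$. By the Lebesgue density theorem, such points $y$ form a null set.

Suppose now that $y<y'$ belong to $E_{k,l}$ and that $H(y)$ and $H(y')$ have a common interior point. Then $H_{k,n}(y)=H_{k,n}(y')$ for all $n$. By Lemma 1(i) and part (i),
$$
|I|\ge|\Phi_{k,n}([y,y'])|\ge(y'-y)\min\{|\Phi_{k,n}'(y)|,|\Phi_{k,n}'(y')|\}\to\infty
$$
along $\mathcal R_l$, which is impossible. Hence only countably many $y\in E_{k,l}$ have a nondegenerate $H(y)$. ∎

### 7.8. Proof of Theorems 2 and 3

If $Z=\emptyset$, then by Lemma 2 every fixed $x_0$ is a.s. attracted and there are no other ergodic stationary measures. Fubini's theorem then gives the remaining assertions. Let $Z\ne\emptyset$.

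By Lemma 2(iii) and Fubini's theorem, a.s. the solution from Lebesgue almost every $x_0\notin W_0$ eventually stays in $V$. Only countably many solutions hit $a$. By Lemma 5, the remaining initial values lie in
$$
\bigcup_{k,l}\Phi_{0,k}^{-1}(E_{k,l}).
$$
Each $\Phi_{0,k}$ is $C^1$ and has finitely many critical points, so this union is null by Lemma 6(ii). Thus a.s. $W_0$ has full Lebesgue measure. By Fubini's theorem again, $\mathbb P(x_0\in W_0)=1$ for almost every $x_0$, and in particular $Z$ is null.

Let $\nu\ne\delta_a$ be another ergodic stationary measure. A solution which is typical for $\nu$ stays in $Z\subset V$, is not attracted, and is not eventually equal to $a$. Along it, $n^{-1}\ln|\Phi_{0,n}'(x_0)|\to\lambda(\nu)$. Lemmas 5 and 6(i) give $\lambda(\nu)>0$. This proves Theorem 3.

For $m=1$, uniqueness follows from Theorem 1. The critical point is not in $Z$ by (5), and (4) is Lemma 3. This proves Theorem 2. ∎

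### 7.9. Proof of Theorem 4

Put $Z^\circ:=Z$ in case (A) and $Z^\circ:=Z\cap(0,b)$ in case (M). We assume that $Z^\circ\ne\emptyset$ and show that $Z$ contains an interval, contrary to Theorem 2. A *word* is a composition of one or more maps from $\Sigma$. Words map $Z$ into itself and have no critical points on $Z$.

*Step 1: expanding words.* A solution from $z\in Z^\circ$ is a.s. not eventually equal to $a$. In case (A) this is because at most one map of $\Sigma$ fixes $a$. In case (M) it is because $g(Z^\circ)\subset Z^\circ$. By Lemmas 5 and 6(i), there is a word $h$ with $|h'(z)|>2$.

In case (A), put $\mathcal K:=Z$. In case (M), let $\bar g$ be the largest map of $\Sigma$, and put $b':=\max\bar g(Z)<b$. Every word maps $Z$ into $[0,b']$. Choose $\eta>0$ as follows.

- If $0\notin Z$, put $\eta:=\min Z$.
- If $0\in Z$, then $\delta_0\ne\mu$, so $\lambda(\delta_0)\ge0$ by Theorem 1. Since the noise is not constant, $\bar g'(0)>1$. Take $\eta\in(0,b')$ with $\bar g'>1$ on $[0,\eta]$.

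Composing $h$ with iterates of $\bar g$ if necessary, we get both $|h'(z)|>2$ and $h(z)\in[\eta,b']$. Put $\mathcal K:=Z\cap[\eta/2,b']$.

Since $\Sigma$ is infinite and compact, it contains maps $\tilde g_i\to g_*$ with $\tilde g_i\ne g_*$. The set $\mathcal K':=\mathcal K\cup g_*(\mathcal K)$ is a compact subset of $Z^\circ$. By compactness, there are $t_0,L,\Lambda>0$ such that each $z\in\mathcal K'$ has a word $h$ with
$$
h(z)\in\mathcal K,\qquad 2\le|h'|\le L\ \text{ and }\ |h''/h'|\le\Lambda\ \text{ on }[z-t_0,z+t_0]\cap I.\tag{9}
$$

*Step 2: magnification.* Call $Y\subset Z$ a *chain* if it is finite, has at least two points, and meets $\mathcal K'$. Let $\operatorname{gap}Y$ be the largest distance between consecutive points, and put
$$
q(Y):=\frac{\operatorname{diam}Y}{\operatorname{gap}Y}\ge1 .
$$
Let $\operatorname{diam}Y<t\le t_0$. Apply the words (9), following one point of $Y\cap\mathcal K'$, until the diameter first becomes at least $t$. Each word at least doubles the diameter, so the diameters preceding the last one sum to less than $2t$. We obtain a chain $Y'$ with
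$$
Y'\cap\mathcal K\ne\emptyset,\qquad t\le\operatorname{diam}Y'\le Lt,\qquad q(Y')\ge e^{-2\Lambda t}q(Y).\tag{10}
$$

*Step 3: superposition.* There are arbitrarily small chains, for instance $\{g_*(z),\tilde g_i(z)\}$ with $z\in\mathcal K$. So we can define
$$
q^*:=\lim_{t\downarrow0}\ \sup\{q(Y):\ Y\text{ is a chain},\ \operatorname{diam}Y<t\}\in[1,\infty].
$$
Suppose that $q^*<\infty$. Let $\varepsilon_i\to0$ be the distance between the noise parameters of $\tilde g_i$ and $g_*$. There is $\gamma\in(0,1)$ such that, on a fixed neighbourhood of $\mathcal K$ in $I$,
$$
\gamma\le|g_*'|\le\gamma^{-1},\qquad \gamma\varepsilon_i\le|\tilde g_i-g_*|\le\gamma^{-1}\varepsilon_i ,
$$
and $\tilde g_i-g_*$ has constant sign.

Put $t_i:=2\varepsilon_i/\gamma^2$. By (10), there are chains $Y_i$ meeting $\mathcal K$ with $t_i\le\operatorname{diam}Y_i\le Lt_i$ and $\liminf q(Y_i)\ge q^*$. Let $P_i:=g_*(Y_i)$ and $\tilde P_i:=\tilde g_i(Y_i)$. For large $i$,
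$$
d_i:=\operatorname{diam}P_i\in\big[2\varepsilon_i/\gamma,\ 2L\varepsilon_i/\gamma^3\big],
$$
and $\liminf q(P_i)\ge q^*$ by uniform continuity of $g_*'$.

The set $\tilde P_i$ is the image of $P_i$ under an increasing affine map whose slope tends to one. This map moves both extreme points of $P_i$ in the same direction, by distances between $\gamma\varepsilon_i$ and $d_i/2$. So the convex hulls of $P_i$ and $\tilde P_i$ overlap, and
$$
\operatorname{gap}(P_i\cup\tilde P_i)\le(1+o(1))\operatorname{gap}P_i,\qquad \operatorname{diam}(P_i\cup\tilde P_i)\ge d_i+\gamma\varepsilon_i\ge\Big(1+\frac{\gamma^4}{2L}\Big)d_i .
$$
The sets $P_i\cup\tilde P_i$ are chains whose diameters tend to zero. Hence $q^*\ge(1+\gamma^4/(2L))\,q^*$, a contradiction.

Thus $q^*=\infty$. Applying (10) with $t=t_0$, we find subsets of $Z$ with diameter at least $t_0$ and arbitrarily small gaps. Since $Z$ is closed, it contains an interval. This contradiction proves that $Z^\circ=\emptyset$.

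*Step 4: conclusion.* In case (A) we have $Z=\emptyset$, and Lemma 2 gives both assertions.

In case (M) we have $Z\subset\{0,b\}$, and we may assume that $Z\ne\emptyset$. Since $g(0)=0$ and $g(b)<b$ for all $g\in\Sigma$, the only stationary measure on $\{0,b\}$ is $\delta_0$. Fix $x_0$. A.s. on $\{x_0\notin W_0\}$, all limit points of the solution lie in $\{0,b\}$. If the solution were not eventually zero, Lemma 5 would give $x_n\in[\rho_l,b-\rho_l]$ for some $l$ and infinitely many $n$. This is impossible. ∎

### 7.10. Proof of Corollary 1

The first two assertions are Theorems 2 and 4(A). For the last one, by Lemma 3 it suffices to show that $d=1$.

Let $K$ be the globally attracting fixed point of $g:=G_\alpha+\ell v\in\Sigma$. By Theorem 4(A), $K\in W_0$ a.s. So $K$ has a nonrandom open neighbourhood $Q$ in $I$ with $\mathbb P(|\Phi_{0,n}(Q)|\to0)>0$.

For some nonrandom $k$, the event $g^k(\mathcal A_0)\subset Q$ has positive probability. The maps $g_1,\dots,g_k$ are independent of $\mathcal A_0$ and are arbitrarily close to $g$ with positive probability. Hence $\mathbb P(\mathcal A_k\subset Q)>0$. The event $|\Phi_{k,n}(Q)|\to0$ is independent of $\mathcal A_k$, so $\operatorname{diam}\mathcal A_n\to0$ with positive probability. For $d\ge2$ this sequence would be positive and stationary. Therefore $d=1$. ∎

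## References

[1] K. B. Athreya and J. Dai, Random logistic maps I, *J. Theoret. Probab.* **13** (2000), 595–608.

[2] K. B. Athreya and J. Dai, On the nonuniqueness of the invariant probability for i.i.d. random logistic maps, *Ann. Probab.* **30** (2002), 437–442.

[3] P. G. Barrientos and D. Malicet, Mostly contracting random maps, arXiv:2412.03729.

[4] R. Bhattacharya and M. Majumdar, Stability in distribution of randomly perturbed quadratic maps as Markov processes, *Ann. Appl. Probab.* **14** (2004), 1802–1809.

[5] E. Braverman and A. Rodkina, Noisy prediction-based control leading to stability switch, arXiv:2307.00650.

[6] S. Brofferio, H. Oppelmayer and T. Szarek, Unique ergodicity for random noninvertible maps on an interval, arXiv:2401.12361.

[7] J. M. Fraser, A. M. Henderson, E. J. Olson and J. C. Robinson, On the Assouad dimension of self-similar sets with overlaps, *Adv. Math.* **273** (2015), 188–214.

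[8] J. Guckenheimer, Sensitive dependence to initial conditions for one dimensional maps, *Comm. Math. Phys.* **70** (1979), 133–160.

[9] W. Hindes, Finite orbit points for sets of quadratic polynomials, *Int. J. Number Theory* **15** (2019), 1693–1719.

[10] T. H. Jäger, Quasiperiodically forced interval maps with negative Schwarzian derivative, *Nonlinearity* **16** (2003), 1239–1255.

[11] Y. Kifer, *Ergodic Theory of Random Transformations*, Birkhäuser, Boston, 1986.

[12] Y. Le Jan, Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants, *Ann. Inst. H. Poincaré Probab. Statist.* **23** (1987), 111–120.

[13] E. Liz and D. Franco, Global stabilization of fixed points using predictive control, *Chaos* **20** (2010), 023124.

[14] W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, Berlin, 1993.

[15] M. Misiurewicz, Absolutely continuous measures for certain maps of an interval, *Publ. Math. IHÉS* **53** (1981), 17–51.

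[16] J. Newman, Synchronisation of almost all trajectories of a random dynamical system, arXiv:1511.08831.

[17] D. Singer, Stable orbits and bifurcation of maps of the interval, *SIAM J. Appl. Math.* **35** (1978), 260–267.

[18] D. Steinsaltz, Random logistic maps and Lyapunov exponents, *Indag. Math.* **12** (2001), 557–584.

[19] T. Ushio and S. Yamamoto, Prediction-based control of chaos, *Phys. Lett. A* **264** (1999), 30–35.

[20] H. Zmarrou and A. J. Homburg, Bifurcations of stationary measures of random diffeomorphisms, *Ergodic Theory Dynam. Systems* **27** (2007), 1651–1692.
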